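# Optimality Cuts without Branching for All-Quadratic Programs with Convex Constraints: Tight Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimality cut removes a part of the feasible set on which a dual bound excludes better points. We determine what such cuts achieve without branching, counting rounds in which many cuts are made at once. For every quadratic objective over every compact convex set in $\mathbb R^n$, $\lceil 11n\ln(6/\epsilon)\rceil$ rounds prove a lower bound whose error is at most $\epsilon$ times the range of the objective. The cuts do not depend on the objective, and each is certified by one convex program. A round may contain exponentially many cuts. The order $n\log(1/\epsilon)$ cannot be improved in the worst case, even for linear constraints and for certificates from any fixed level of a sum-of-squares hierarchy. For $\epsilon=0$, finitely many semidefinite cuts suffice if every global minimizer satisfies the second order sufficient condition. This covers all quadratic programs over polytopes with finitely many global minimizers. Some assumption is necessary: a quadratic program in nine variables admits no exact cut at any level of the hierarchy.

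**AMS subject classification:** 90C20, 90C22, 90C26, 52A20

**Key words:** Global optimization, Nonconvex quadratic programming, Optimality cuts, Cutting plane rank, Universal barrier

## 1. Introduction

We study the problem

$$
\text{(Q)}\qquad \begin{array}{rl}\text{global minimize}& q_0(x)\\ \text{subject to}& q_i(x)\le 0,\quad i=1,\dots,m,\end{array}
$$

where $q_i(x)=\frac12x^TA_ix+b_i^Tx+c_i$, the matrices are symmetric, and $A_1,\dots,A_m$ are positive semidefinite. A linear equation counts as two inequalities. The feasible set $\Omega\subset\mathbb R^n$ is assumed to be nonempty and compact. We write $q^*=\min_\Omega q_0$ and $\Delta=\max_\Omega q_0-q^*$.

Nowak [14] showed how a Lagrangian bound with redundant constraints can certify that a halfspace around a local minimizer contains no better feasible point. He used these optimality cuts to make a branch-and-bound (B&B) method finite. In that method the cuts dispose of the minimizers, and subdivision disposes of everything else. We ask whether the subdivision is needed, and how fast the cuts work alone.

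Pure cutting plane methods go back to Tuy [21] for concave objectives and to Ritter [18] for indefinite ones. Zwart [23] showed that Ritter's method can fail. Finite variants for the concave case were given by Porembski [15]. Cuts certified by doubly nonnegative relaxations were developed by Qu, Zeng and Lou [17] for concave quadratic programs and by Qu, Sun and Xu [16] for indefinite ones. The experiments in [16] indicate that such cuts often suffice by themselves. The finite method of Burer and Vandenbussche [5] and the disjunctive certificates of Ahmadi, Dash, Hua and Stellato [2] rely on branching.

In integer programming, the strength of a family of cuts is measured by its rank, the number of rounds needed when all available cuts are added at once. For 0/1 problems this number is at most $n$ for the Lovász–Schrijver operators [11] and $O(n^2\log n)$ for Chvátal cuts [7]. The closest continuous theory is that of Kojima and Tunçel [9], whose successive relaxations converge without branching. The iteration bounds of Kojima and Takeda [8] for these relaxations grow polynomially in $1/\epsilon$ and involve diameters and curvature constants of the instance. Their operator differs from ours and also allows nonconvex constraints. We know of no earlier bound for (Q) that is polynomial in $n$ and $\log(1/\epsilon)$.

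Our main result is that the worst-case rank of optimality cuts for (Q), at error $\epsilon\Delta$, is

$$\Theta\big(n\log(1/\epsilon)\big)$$

for $\epsilon\le1/2$ and $n$ above a constant. The upper bound needs no constraint qualification and no assumption on the minimizers. It does not depend on the number of constraints or on the size of the data. Like the rank bounds just quoted, it measures the depth of a proof and does not give a polynomial time algorithm. The main tool is an inequality between the value of a quadratic function and the sum of its negative eigenvalues, taken in the metric of the universal barrier.

Section 2 defines the bounds and the cuts. Section 3 proves the eigenvalue inequality. The upper bound is derived in Section 4 and the matching lower bound in Section 5. Section 6 treats $\epsilon=0$, where we prove finite termination under a second order condition and give a problem for which branching is indispensable. Section 7 concludes.

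## 2. Cutting Planes without Branching

### 2.1. BASIC OPERATIONS

Let $S\subset\Omega$ be compact and convex. All bounds below are $+\infty$ for $S=\emptyset$.

**The Box Bound.** For $j=1,\dots,n$ choose a vector $w_j$, numbers $l_j,u_j$ with $l_j\le w_j^Tx\le u_j$ on $S$, and a multiplier $\alpha_j\ge0$, such that

$$L(x)=q_0(x)+\sum_{j=1}^n\alpha_j(w_j^Tx-l_j)(w_j^Tx-u_j)$$

is convex on $S$. Then $\min_SL$ is a convex program, and its value is a lower bound for $q_0$ on $S$. Let $\mu(S)$ be the supremum of these values. The redundant constraints used here are those of [14, Lemma 4], in freely chosen coordinates.

**Dual Bounds of Degree $d$.** For $d\ge2$ let $T_d(S)$ be the convex cone generated by all polynomials $p^2\ell_1\cdots\ell_k$ of degree at most $d$. Here $k\ge0$, $p$ is a polynomial, and the $\ell_i$ are affine functions that are nonnegative on $S$. Put

$$\Psi_d(S)=\sup\Big\{\gamma:\ q_0+\sum_{i=1}^m\lambda_iq_i-\gamma\in T_d(S)\text{ for some }\lambda\ge0\Big\}.$$

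Thus $\Psi_2$ is the Lagrangian bound with all products of two valid linear inequalities as redundant constraints. If the constraints of (Q) are linear, the terms $\lambda_iq_i$ may be omitted.

**Optimality Cuts.** Let $\nu$ be one of these bounds and let $\gamma\in\mathbb R$. A closed halfspace $H$ is a *$\gamma$-cut of $S$* if $\nu(S\cap H)\ge\gamma$. We also allow $H=\mathbb R^n$. The cuts of [14] are the case where $\gamma=q_0(x^*)$ for a local minimizer $x^*\in\operatorname{int}H$.

**Rounds.** Start with $S_0=\Omega$. In round $j$ one chooses a family of $\gamma$-cuts of $S_{j-1}$ and removes their interiors. This leaves a compact convex set $S_j$. If $S_r=\emptyset$, then $q^*\ge\gamma$, and we say that the $r$ rounds *prove* $q^*\ge\gamma$.

### 2.2. COMPARISON OF THE BOUNDS

**LEMMA 1.** *We have $\mu(S)\le\Psi_2(S)\le\Psi_3(S)\le\dots\le\min_Sq_0$. None of these bounds decreases when $S$ is replaced by a compact convex subset.*

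*Proof.* Only $\mu\le\Psi_2$ needs an argument. Clearly $q_0-L\in T_2(S)$. Let $\bar x$ minimize $L$ over $S$. By Taylor expansion at $\bar x$, the function $L-L(\bar x)$ agrees on the affine hull of $S$ with a sum of squares plus an affine function that is nonnegative on $S$. On $\mathbb R^n$ the two expressions differ by terms $\ell a$, where $\ell$ and $a$ are affine and $\ell$ vanishes on $S$. For large $M$ we have $\ell a=\ell\cdot(a+M)+(-\ell)M\in T_2(S)$. Hence $q_0-L(\bar x)\in T_2(S)$. □

In particular, a sequence of rounds remains admissible when it is applied to a smaller initial set.

## 3. Dual Bounds and the Universal Barrier

### 3.1. NOTATION AND KNOWN FACTS

Let $K\subset\mathbb R^n$ be a compact convex set with interior, $h_K$ its support function, and $K^\circ$ its polar. The universal barrier of Nesterov and Nemirovskii [13] is

$$F(x)=\ln\int_{\mathbb R^n}e^{-h_{K-x}(a)}\,da=\ln\big(n!\operatorname{vol}(K-x)^\circ\big),\qquad x\in\operatorname{int}K.$$

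Let $\pi_x$ be the probability distribution with density proportional to $e^{-h_{K-x}}$. Differentiation shows that $\nabla F(x)$ is the mean of $\pi_x$ and $\nabla^2F(x)$ its covariance matrix. An affine change of coordinates changes $F$ only by a constant. Write

$$\|v\|_x=\big(v^T\nabla^2F(x)v\big)^{1/2},\qquad D(u,x)=F(u)-F(x)-\nabla F(x)^T(u-x).$$

The function $F$ tends to infinity at the boundary of $K$, and it is self-concordant with the standard constant, that is, $|D^3F(x)[v,v,v]|\le2\|v\|_x^3$ (see [4, 10]). With $r=\|u-x\|_x$ this has the following consequences [12, Section 4.1]:

- **(F1)** If $r\le1$, then $u\in K$.
- **(F2)** For $u\in\operatorname{int}K$ we have $D(u,x)\ge r-\ln(1+r)$. If $r<1$, then also $D(u,x)\le-r-\ln(1-r)$.
- **(F3)** If $r<1$, then $(1-r)\|v\|_x\le\|v\|_u\le(1-r)^{-1}\|v\|_x$ for all $v$.

The minimizer $z$ of $F$ is the Santaló point of $K$. The Blaschke–Santaló inequality [20] states that $\operatorname{vol}K\cdot\operatorname{vol}(K-z)^\circ\le\omega_n^2$, where $\omega_n$ is the volume of the unit ball.

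**LEMMA 2.** *If $\theta>0$ and $x+\theta(K-z)\subset K$, then*

$$F(x)\le F(z)+n\ln(1/\theta)\qquad\text{and}\qquad\nabla F(x)\in(n/\theta)(K-z)^\circ.$$

*Proof.* We have $h_{K-x}\ge\theta h_{K-z}$. The first claim follows by rescaling the variable of integration. Integration in polar coordinates shows that the mean of $h_{K-x}$ under $\pi_x$ is $n$. By Jensen's inequality, $h_{K-z}(\nabla F(x))\le n/\theta$. □

### 3.2. AN EIGENVALUE INEQUALITY

By (F1), one can move one unit in any single direction without leaving $K$. The next lemma shows that, in mean square, one can move one unit in all directions of a prescribed subspace at the same time. Its last step is the Cramér–Rao argument.

**LEMMA 3.** *Let $y\in\operatorname{int}K$, and choose coordinates in which $y=0$ and $\nabla^2F(y)=I$. For every $1\le k\le n$ there is a random vector $Y$ with values in $K\cap(\mathbb R^k\times\{0\})$ such that*

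$$\mathbb EY=0\qquad\text{and}\qquad\mathbb EY_j^2\ge1\quad(j=1,\dots,k).$$

*Proof.* Write $a=(b,c)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $f(b)=e^{-U(b)}$ be the marginal density of $b$ under $\pi_0$. Since $h_K$ lies between two positive multiples of the Euclidean norm, $f$ is positive and decays exponentially. Its covariance matrix is the identity.

For any $(b',c')$ we have $h_K(b+b',c+c')\le h_K(b,c)+h_K(b',c')$. Exponentiating and integrating over $c$ gives

$$U(b+b')\le U(b)+h_K(b',c').\tag{1}$$

Hence $U$ is Lipschitz continuous. At a point $b$ where $U$ is differentiable, replace $(b',c')$ in (1) by $\tau(b',c')$ and let $\tau\downarrow0$. This yields

$$\nabla U(b)^Tb'\le h_K(b',c')\qquad\text{for all }(b',c').$$

Therefore $(\nabla U(b),0)\in K$.

Let $b$ have density $f$, and put $Y=(\nabla U(b),0)$. Integration by parts gives $\mathbb EY=0$ and $\mathbb E[b_jY_j]=1$ for $j\le k$. By the Cauchy–Schwarz inequality,

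$$1=\big(\mathbb E[(b_j-\mathbb Eb_j)Y_j]\big)^2\le\operatorname{Var}(b_j)\,\mathbb EY_j^2=\mathbb EY_j^2.\qquad\square$$

**PROPOSITION 1.** *Let $y\in\operatorname{int}K$, and let $-\alpha_1,\dots,-\alpha_k$ be the negative eigenvalues of $\nabla^2F(y)^{-1}A_0$. If $\|x-y\|_y\le r<1$, then*

$$q_0(x)\ge\min_Kq_0+\frac{(1-r)^2}2\sum_{j=1}^k\alpha_j.\tag{2}$$

*Consequently, $\mu(S)\ge\min_Kq_0$ for every compact convex set $S$ on which $\|x-y\|_y\le\frac12$.*

*Proof.* If $k=0$, then $q_0$ is convex and both claims follow from (F1). Otherwise choose coordinates in which $y=0$, $\nabla^2F(y)=I$, and $A_0$ is diagonal with first entries $-\alpha_1,\dots,-\alpha_k$. Take $Y$ from Lemma 3. By (F1) we can write $x=rx'$ with $x'\in K$, so $x+(1-r)Y\in K$. Since $\mathbb EY=0$ and $Y$ lies in the span of the first $k$ axes,

$$\min_Kq_0\le\mathbb E\,q_0\big(x+(1-r)Y\big)=q_0(x)-\frac{(1-r)^2}2\sum_{j=1}^k\alpha_j\,\mathbb EY_j^2.$$

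This proves (2).

On $S$ we have $|x_j|\le\frac12$. The function

$$L(x)=q_0(x)+\sum_{j=1}^k\frac{\alpha_j}2\Big(x_j+\frac12\Big)\Big(x_j-\frac12\Big)$$

is convex, and $L\ge q_0-\frac18\sum_j\alpha_j$. By (2) with $r=\frac12$, it follows that $L\ge\min_Kq_0$ on $S$. □

**EXAMPLE 1.** Let $K$ be the unit ball, $q_0=-|x|^2$, $x=y=0$ and $r=0$. Then $\nabla^2F(0)=(n+1)I$, and (2) reads $0\ge-1+n/(n+1)$. So the constant in (2) is asymptotically sharp. Property (F1) alone would bound only the largest $\alpha_j$, and this would cost another factor $n$ in Theorem 1.

## 4. Linear Convergence of Optimality Cuts

### 4.1. THE ALGORITHM

Let $0<\epsilon\le1$, and suppose for the moment that $\Omega$ has interior. Let $z$ be its Santaló point and put

$$K=z+(1+\epsilon/5)(\Omega-z).$$

Then $z$ is also the Santaló point of $K$. Let $F$ be the universal barrier of $K$.

**LEMMA 4.** *We have $\min_Kq_0\ge q^*-\epsilon\Delta$, and $y+\frac\epsilon6(K-z)\subset K$ for all $y\in\Omega$.*

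*Proof.* Let $\delta=\epsilon/5$ and $x\in\Omega$. The quadratic polynomial $p(t)=q_0(z+t(x-z))-q^*$ takes values in $[0,\Delta]$ on $[0,1]$. Interpolation at $0,\frac12,1$ gives

$$p(1+\delta)=\delta(1+2\delta)p(0)-4\delta(1+\delta)p(\tfrac12)+(1+\delta)(1+2\delta)p(1)\ge-\epsilon\Delta.$$

By convexity, $K\supset y+\delta(\Omega-z)=y+\frac\delta{1+\delta}(K-z)$, and $\frac\delta{1+\delta}\ge\frac\epsilon6$. □

The algorithm peels $\Omega$ along the level sets of $F$. Related links between caps and ellipsoids are used in the approximation of convex bodies [1]. Define

$$\eta=\tfrac12-\ln\tfrac32,\qquad t_j=F(z)+n\ln(6/\epsilon)-j/11.$$

Note that $\eta-\frac1{11}>0.0036$.

**ALGORITHM 1.**

1. Set $S_0=\Omega$ and $R=\lceil11n\ln(6/\epsilon)\rceil$.
2. For $j=1,\dots,R$, carry out steps 3 to 5.
3. Set $S=S_{j-1}$.
4. While there is $y\in S$ with $F(y)\ge t_j$, replace $S$ by $S\setminus\operatorname{int}H_y$, where
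$$H_y=\{x:\ F(y)+\nabla F(y)^T(x-y)\ge t_{j-1}-\eta\}.$$
5. Set $S_j=S$.

### 4.2. THE MAIN THEOREM

**THEOREM 1.** *Let $\Omega\subset\mathbb R^n$ be any nonempty compact convex set, and let $0<\epsilon\le1$. There is a sequence of at most*

$$\lceil11\,n\ln(6/\epsilon)\rceil$$

*rounds which, for every quadratic function $q_0$, proves $q^*\ge\gamma$ for $\gamma=q^*-\epsilon\Delta$ by $\gamma$-cuts for the box bound $\mu$. Each round has at most $(10^4n/\epsilon)^{n/2}$ cuts.*

*Proof.* We may work in the affine hull of $\Omega$, and a single point is removed by one cut. So assume that $\Omega$ has interior, and run Algorithm 1.

*Validity of the cuts.* By Lemmas 2 and 4, $F\le t_0$ on $\Omega$. After round $j$ we have $F<t_j$ on $S_j$. Let $H_y$ be a cut of round $j$, and let $x\in S_{j-1}\cap H_y$. Then

$$D(x,y)\le t_{j-1}-(t_{j-1}-\eta)=\tfrac12-\ln\tfrac32.$$

By (F2), $\|x-y\|_y\le\frac12$. Proposition 1 and Lemma 4 give

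$$\mu(S_{j-1}\cap H_y)\ge\min_Kq_0\ge q^*-\epsilon\Delta.$$

*Number of rounds.* Since $t_R\le F(z)=\min F$, the set $S_R$ is empty.

*Number of cuts.* Suppose that $y'$ is chosen after $y$ in round $j$. Then $F(y')\ge t_j$ and $y'\notin\operatorname{int}H_y$, so

$$D(y',y)\ge\eta-\tfrac1{11}>0.0036.$$

Let $\rho=0.03$ and $E_y=\{u:\|u-y\|_y\le\rho\}$. If $E_y$ and $E_{y'}$ had a common point, (F3) would give $\|y'-y\|_y\le\rho+\rho(1-\rho)^{-2}<0.07$. Then (F2) would give $D(y',y)<0.003$, a contradiction. Hence the ellipsoids belonging to one round are disjoint.

Let $U$ be the union of $M$ of these ellipsoids. By (F3),

$$\int_U\sqrt{\det\nabla^2F}\ \ge\ M\omega_n\rho^n(1-\rho)^n.\tag{3}$$

By (F1), each $u\in E_y$ has the form $(1-\rho)y+\rho u'$ with $u'\in K$. Lemma 4 therefore gives $u+\theta(K-z)\subset K$ with $\theta=(1-\rho)\epsilon/6$. By Lemma 2, $\nabla F(U)\subset(n/\theta)(K-z)^\circ$. The map $\nabla F$ is injective, so the Cauchy–Schwarz and Blaschke–Santaló inequalities yield

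$$\int_U\sqrt{\det\nabla^2F}\le\big(\operatorname{vol}K\cdot\operatorname{vol}\nabla F(U)\big)^{1/2}\le\omega_n(n/\theta)^{n/2}.$$

Together with (3) this gives

$$M\le\Big(\frac{6n}{\epsilon\rho^2(1-\rho)^3}\Big)^{n/2}\le(10^4n/\epsilon)^{n/2}.$$

In particular, every round terminates. □

**REMARK 1.** The value $q^*$ need not be known in advance. The halfspaces do not depend on $q_0$, and the convex programs that certify them are given explicitly in the proof of Proposition 1. The removed sets cover $\Omega$, so the smallest value of these programs lies in $[q^*-\epsilon\Delta,\,q^*]$.

**COROLLARY 1.** *If the constraints of (Q) are linear and the data are rational, then a number of rounds polynomial in the encoding length determines $q^*$ exactly.*

*Proof.* The number $q^*$ is rational with a denominator bounded by some $B$, where $\log B$ is polynomial in the encoding length [22]. The same holds for the logarithm of an upper bound on $\Delta$. Choose $\epsilon$ such that $\epsilon\Delta<1/B^2$. Then the lower bound of Remark 1 determines $q^*$. □

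## 5. A Matching Lower Bound

We now allow the much stronger bounds $\Psi_d$, and we allow each round to contain all available cuts. Put

$$\kappa_2=1,\quad s_2=11,\qquad\kappa_d=\tfrac13d^{-3/2},\quad s_d=73d^3\quad(d\ge3).$$

In all cases $\kappa_d^2(s_d-2)>8$.

**LEMMA 5.** *Suppose that $S$ contains the ellipsoid $\{x+Ev:|v|\le1\}$, where $E$ is an $n\times k$ matrix. Let $g$ be a standard Gaussian vector in $\mathbb R^k$. Then*

$$\mathbb E\,p(x+\kappa_dEg)\ge0\qquad\text{for all }p\in T_d(S).$$

*Proof.* An affine function $\ell$ that is nonnegative on $S$ satisfies $\ell(x+Ev)=\ell(x)(1+a^Tv)$ for some $a$ with $|a|\le1$. It therefore suffices to show that

$$\mathbb E\Big[u(g)^2\prod_{i=1}^j(1+\kappa_da_i^Tg)\Big]\ge0\tag{4}$$

for polynomials $u$ with $2\deg u+j\le d$ and vectors with $|a_i|\le1$. For $d=2$ the only nontrivial case is $1+a_1^Ta_2\ge0$.

Let $d\ge3$, and let $\|\cdot\|$ be the Gaussian $L^2$ norm. The normalized Hermite polynomials satisfy $th_i(t)=\sqrt{i+1}\,h_{i+1}(t)+\sqrt i\,h_{i-1}(t)$. After a rotation this gives $\|(a^Tg)w\|\le2\sqrt d\,\|w\|$ for $|a|\le1$ and $\deg w\le d-1$. Expanding the product, we obtain

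$$\Big\|\Big(\prod_{i=1}^j(1+\kappa_da_i^Tg)-1\Big)u\Big\|\le\Big(\big(1+\tfrac2{3d}\big)^d-1\Big)\|u\|\le\|u\|.$$

Now (4) follows from the Cauchy–Schwarz inequality. □

The next proof exhibits sets that survive a round, as in the rank bounds of Chvátal, Cook and Hartmann [6].

**THEOREM 2.** *Let $d\ge2$, $s=s_d$, $N\ge1$, $n=Ns$ and $0<\epsilon<1$. There is a polytope $\Omega\subset\mathbb R^n$, defined by at most $N(16/\epsilon)^{s/2}$ linear inequalities, with the following property. For $q_0(x)=-|x|^2$ and $\gamma=q^*-\epsilon\Delta$, every proof of $q^*\ge\gamma$ by $\gamma$-cuts for $\Psi_d$ has more than*

$$\frac ns\log_2\frac1\epsilon$$

*rounds.*

*Proof.* Take a $\sqrt{\epsilon/2}$-net of the unit sphere of $\mathbb R^s$ with at most $(4/\sqrt\epsilon)^s$ points. Let $P\subset\mathbb R^s$ be defined by $u^Tx\le1$ for all $u$ in the net. Then $P$ contains the unit ball, and $|x|^2\le(1-\epsilon/4)^{-2}\le1+\epsilon$ on $P$. Put $\Omega=P^N$. We have $q^*\ge-N(1+\epsilon)$ and $\Delta\le2N$, so

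$$\gamma\ge-N-3\epsilon N.$$

For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^s$, write $\delta_i=1-|x_i|^2$. Define

$$G_j=\Big\{x:\ \delta_i>0\text{ for all }i,\ \ \prod_{i=1}^N\delta_i\ge2^{-j}\Big\}\subset\Omega,\qquad J=\lfloor N\log_2(1/\epsilon)\rfloor.$$

We claim that if $0\le j\le J$ and $S\supset G_{j+1}$, then no $\gamma$-cut of $S$ meets $G_j$.

Let $x\in G_j$, and let $H$ be a halfspace containing $x$, with normal $(a_1,\dots,a_N)$. Choose subspaces $V_i\subset\mathbb R^s$ of dimension $s-2$ that are orthogonal to $x_i$ and $a_i$. Consider the ellipsoid

$$\Big\{x+v:\ v_i\in V_i,\ \ \sum_{i=1}^N|v_i|^2/\delta_i\le\tfrac12\Big\}.$$

It lies in $H$. It also lies in $G_{j+1}$, because $1-|x_i+v_i|^2=\delta_i(1-|v_i|^2/\delta_i)$ and

$$\prod_i\big(1-|v_i|^2/\delta_i\big)\ge1-\sum_i|v_i|^2/\delta_i\ge\tfrac12.$$

Lemma 5 shows that $\Psi_d(S\cap H)$ is at most the corresponding Gaussian mean of $q_0$. Thus

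$$\Psi_d(S\cap H)\le-N+\sum_i\delta_i-\frac{\kappa_d^2(s-2)}2\sum_i\delta_i<-N-3\sum_i\delta_i.$$

By the inequality of arithmetic and geometric means, $\sum_i\delta_i\ge N2^{-j/N}\ge N\epsilon$. Hence $\Psi_d(S\cap H)<\gamma$, which proves the claim.

Since $S_0\supset G_{J+1}$, induction gives $S_{J+1}\supset G_0=\{0\}$. □

Dimensions that are not multiples of $s$ are covered by adding variables fixed at zero. For fixed $d$ and $\epsilon\le\frac12$, Theorems 1 and 2 agree up to a constant factor when $n\ge s_d$. So replacing the box bound by any fixed level of the hierarchy saves at most a constant factor in the worst-case number of rounds.

## 6. Cuts with Zero Duality Gap

We turn to the level $\gamma=q^*$, which is the setting of [14].

### 6.1. FINITE TERMINATION

**ASSUMPTION 1.** *At every global minimizer $x^*$ of (Q) there are Karush–Kuhn–Tucker multipliers $\lambda\ge0$ such that*

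$$y^T\Big(A_0+\sum_{i=1}^m\lambda_iA_i\Big)y>0$$

*for all $y\ne0$ with $\nabla q_0(x^*)^Ty=0$ and $\nabla q_i(x^*)^Ty\le0$ for all active $i$.*

This is the usual second order sufficient condition. It requires neither strict complementarity nor independent constraint gradients. For linear constraints it holds whenever there are finitely many global minimizers. Indeed, multipliers then exist, and each such $y$ is a feasible direction with $q_0(x^*+ty)=q^*+\frac12t^2y^TA_0y$.

**REMARK 2.** Assumption 2 of [14] asks for semidefiniteness of $A_0$ on a subspace. Its use in [14, Lemma 8] requires definiteness: the form $x_1x_2$ vanishes on $\{x_1=0\}$, but $x_1x_2+\tau x_1^2$ is indefinite for all $\tau$. With definiteness, that assumption implies Assumption 1.

**THEOREM 3.** *Under Assumption 1, finitely many $q^*$-cuts for $\Psi_2$ remove all of $\Omega$.*

*Proof.* It suffices to show that each global minimizer can be removed by a finite sequence of such cuts. The sequence then also removes a neighborhood of the minimizer. By compactness and Lemma 1, finitely many of these sequences, applied in turn, remove all global minimizers. The remaining set is empty, or it is compact and convex with minimum value greater than $q^*$. Theorem 1 with a small $\epsilon$ removes it.

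So fix a global minimizer, and assume that it is $0$ and that $q^*=0$. Let $I$ be its active set, $w_i=\nabla q_i(0)$, and $g=\nabla q_0(0)=-\sum_{i\in I}\lambda_iw_i$. The cone

$$C=\{x:\ w_i^Tx\le0,\ i\in I\}$$

contains $\Omega$, and $g^Tx\ge0$ on $C$. For small $\theta\in(0,1)$ the matrix $G=A_0+(1-\theta)\sum_i\lambda_iA_i$ satisfies $y^TGy>0$ for all nonzero $y\in C\cap g^\perp$.

In particular, $G$ is positive definite on $V=\{x:w_i^Tx=0,\ i\in I\}$. Let $V'$ be the $G$-orthogonal complement of $V$, and write $x=x'+x''$ with $x'\in V'$ and $x''\in V$. Then $g^Tx=g^Tx'$ and

$$q_0(x)+(1-\theta)\sum_i\lambda_iq_i(x)=\theta g^Tx+\tfrac12x'^TGx'+\tfrac12x''^TGx''.\tag{5}$$

The last term is a sum of squares.

The cone $C\cap V'$ is pointed. Put $e=-\sum_{i\in I}w_i$. The set $B=\{y\in C\cap V':e^Ty=1\}$ is a polytope, possibly empty, and $C=V+\operatorname{cone}B$. By compactness there is $\beta>0$ such that $y^TGy>0$ on

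$$B_0=\{y\in B:\ g^Ty\le2\beta\}.$$

There is also $r>0$ with the following property. For each $y\in B_0$, the ball of radius $r$ around $y$ in the hyperplane $\{v\in V':e^Tv=1\}$ lies in a simplex of that hyperplane whose vertices satisfy $v_a^TGv_b>0$ for all $a,b$.

*Step 1: cuts through the minimizer.* Let $\phi(v)=\kappa|v|^2-g^Tv$, where $\kappa>0$ is so small that $\kappa|v|^2\le\beta$ on $B$. As long as $\phi$ exceeds $-\beta$ on the remaining part of $B$, take a maximizer $y$ of $\phi$ on this part. Then $y\in B_0$. Cut off the set

$$\{v:\ \nabla\phi(y)^T(v-y)\ge-\kappa r^2\}.\tag{6}$$

For a remaining point $v$ in (6) we have

$$\kappa|v-y|^2=\phi(v)-\phi(y)-\nabla\phi(y)^T(v-y)\le\kappa r^2.$$

So the removed piece lies in a simplex as above. Later maximizers satisfy the reverse of (6), and $\nabla\phi$ is bounded on $B$. The maximizers are therefore separated by a fixed distance, and the process stops. At the end, $g^Tv\ge\beta$ on what remains of $B$.

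Homogenize each inequality (6) using $e^Tv=1$, and apply it to $x'$. This gives a halfspace in $\mathbb R^n$. On the part of the current feasible set lying in this halfspace, $x'=\sum_a\xi_a(x)v_a$ with nonnegative linear functions $\xi_a$. Hence

$$x'^TGx'=\sum_{a,b}(v_a^TGv_b)\,\xi_a\xi_b$$

belongs to the cone $T_2$ of that part. By (5), the halfspace is a $q^*$-cut.

*Step 2: a cut around the minimizer.* After Step 1 there is $M$ such that $|x'|\le Mg^Tx$ on the remaining set $S$. Let $H=\{x:g^Tx\le\delta\}$ with $\delta>0$. It contains $0$ in its interior. Let $x'_1,\dots,x'_k$ be orthonormal coordinates on $V'$, and put $c=\frac12\|G\|kM^2$. Then

$$
\begin{aligned}
\theta g^Tx+\tfrac12x'^TGx'={}&\tfrac12\big(x'^TGx'+\|G\||x'|^2\big)+\tfrac12\|G\|\sum_{j=1}^k(Mg^Tx-x'_j)(Mg^Tx+x'_j)\\
&+c\,(g^Tx)(\delta-g^Tx)+(\theta-c\delta)\,g^Tx.
\end{aligned}
$$

For $c\delta\le\theta$ every term on the right lies in $T_2(S\cap H)$. By (5), $H$ is a $q^*$-cut, and it removes the minimizer. □

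### 6.2. A PROBLEM WITHOUT EXACT CUTS

Let $\mathcal U\subset\mathbb R^4$ consist of the 24 vectors $\pm e_i\pm e_j$ with $i<j$. Let $\mathcal V$ consist of the 24 vectors $\pm e_i$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$. Their convex hulls are mutually polar copies of the 24-cell. In each of them, every vertex lies on six facets. Consider

$$
\text{(Q24)}\qquad\begin{array}{rl}\text{global minimize}&q_0=t(1-t)-x^Ty\\ \text{subject to}&u^Tx\le t,\quad u\in\mathcal U,\\ &v^Ty\le1-t,\quad v\in\mathcal V.\end{array}
$$

Its feasible set $\Omega\subset\mathbb R^9$ is a full-dimensional polytope. The vertices are the points $(x,y,t)=(v,0,1)$ and $(0,u,0)$. By polarity, $q^*=0$.

**THEOREM 4.** *For (Q24), every $d\ge2$, and every halfspace $H$ whose interior meets $\Omega$, we have*

$$\Psi_d(\Omega\cap H)<q^*.$$

*Thus no point can be removed by a $q^*$-cut. In contrast, $\Omega$ has a finite partition into polytopes $S$ with $\Psi_2(S)\ge q^*$.*

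*Proof.* The polytope $S=\Omega\cap H$ has interior. The cone $T_d(S)$ consists of the sums $\sum_k\sigma_kp_k$ of degree at most $d$ in each term. Here $p_k$ runs through finitely many products of facet functions, including $1$, and the $\sigma_k$ are sums of squares. Integration over $S$ shows that the $\sigma_k$ stay bounded along a convergent sequence, so $T_d(S)$ is closed. Hence $\Psi_d(S)\ge0$ would imply $q_0\in T_d(S)$. Suppose that this holds.

The interior of $H$ contains a vertex of $\Omega$. The two kinds of vertices are treated in the same way, so let it be $(v,0,1)$. Restrict everything to the hyperplane $t=1-v^Ty$, with coordinates $\xi=x-tv$ and $y$. There

$$q_0=-\xi^Ty.$$

Near the origin, $S$ coincides in this hyperplane with $C\times C^\circ$, where $C$ is the tangent cone of $\operatorname{conv}\mathcal V$ at $v$ and $C^\circ$ is its polar cone. Both cones have interior, and $C$ has six facets.

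We compare lowest order terms, a standard device for sums of squares (see [19]). Each nonzero summand $p^2\ell_1\cdots\ell_k$ of the restricted representation has a lowest order homogeneous part that is nonnegative on $C\times C^\circ$. These parts cannot cancel, because this cone has interior. So $-\xi^Ty$ is a sum of squares of linear forms and of products of two linear forms that are nonnegative on $C\times C^\circ$.

Since $-\xi^Ty$ vanishes on $C\times\{0\}$ and on $\{0\}\times C^\circ$, each summand vanishes there. It then vanishes on the linear spans of these two sets. The squares must be zero, and each product has one factor depending only on $\xi$ and one depending only on $y$. Thus

$$-\xi^Ty=\sum_il_i(\xi)\,(-d_i^Ty)$$

with linear forms $l_i\ge0$ on $C$ and nonzero vectors $d_i\in C$. Equivalently,

$$\xi=\sum_il_i(\xi)\,d_i\qquad\text{for all }\xi\in\mathbb R^4.\tag{7}$$

It is classical that (7) forces $C$ to be simplicial (see [3]). Indeed, let $\xi$ span an extreme ray of $C$. Then some $l_i(\xi)$ is positive, and $d_i$ is parallel to $\xi$. By (7), this $l_i$ vanishes on every other extreme ray. Hence the extreme rays are linearly independent, and $C$ has four facets. This is a contradiction.

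For the last claim, triangulate $\operatorname{conv}\mathcal V$ using its vertices. For a simplex with vertices $v_0,\dots,v_4$, write $(x,t)=\sum_a\zeta_a\,(v_a,1)$ with linear functions $\zeta_a$ of $(x,t)$. The inequalities $\zeta_a\ge0$ define one piece of a partition of $\Omega$, and on this piece

$$q_0=\sum_a\zeta_a\,(1-t-v_a^Ty)\in T_2.\qquad\square$$

## 7. Conclusion

For every positive tolerance, optimality cuts solve (Q) without branching. The worst-case number of rounds is of order $n\log(1/\epsilon)$, both for the box bound and for every fixed level of the hierarchy $\Psi_d$. At tolerance zero, cuts alone still suffice under the second order sufficient condition, while (Q24) shows that branching can be indispensable otherwise.

Algorithm 1 is conceptual. It evaluates the universal barrier, searches for points where the barrier is large, and may generate exponentially many cuts in a round. Three questions remain open:

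1. For linear constraints and $\gamma<q^*$, is the number of rounds bounded by a polynomial in $n$ and $m$ alone? The polytopes of Theorem 2 acquire more facets as $\epsilon$ decreases.
2. Can $n$ in Theorem 1 be replaced by the number of negative eigenvalues of $A_0$, if the cuts may depend on $q_0$?
3. Do the successive relaxations of [9] also converge linearly on (Q)?
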